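# The Gain of Rate-Limited Feedback in Nonlinear Two-User Interference Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Vahid and Avestimehr showed that two feedback links of rate $R_f$ raise the sum-rate capacity of the symmetric linear deterministic interference channel by at most $2R_f$, and asked whether this holds without linearity. We show that it does not, and we find the bound that replaces it. For El Gamal–Costa deterministic channels whose direct and cross links carry at most $n$ and $m$ bits, the gain is at most $\min(4m/3,\ m+n/2,\ n+2R_f,\ m+R_f)$. For $R_f\ge\lceil\log n\rceil$, some such channel attains this to within $O(\log n)$ bits. When $m$ is unrestricted, the largest gain is $2R_f+(n-\log^+(1/R_f))^+$ to within $O(\log n)$ bits, for every $R_f>0$. Over all discrete memoryless interference channels with single-user capacities at most $n$, the supremum of the gain is exactly $n+2R_f$, for every $R_f>0$.

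## I. INTRODUCTION

Feedback leaves the capacity of a memoryless point-to-point channel unchanged, but it can be very useful when two users interfere. Suh and Tse [1] approximated the capacity region of the Gaussian interference channel with unlimited feedback. They also found it exactly for the deterministic channels of El Gamal and Costa [2].

Vahid and Avestimehr [3] considered feedback of limited rate. They determined the sum-rate capacity of the symmetric linear deterministic model of [4], and found that the gain never exceeds the total feedback rate. They left open whether linearity is needed for this. Vahid, Suh and Avestimehr [5] then obtained the capacity region of the asymmetric linear model, approximated the symmetric Gaussian sum-rate capacity, and gave inner and outer bounds for El Gamal–Costa channels.

From their outer bound, the authors of [5] concluded that one bit of feedback is worth at most one bit for El Gamal–Costa channels too [5, Section I and Remark 3]. We show that this conclusion is false. The outer bound allows dependent inputs, so it cannot be compared directly with the capacity without feedback. The bound itself, and the linear and Gaussian results of [5], are not affected.

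Our main contribution is to determine how large the gain can be. For El Gamal–Costa channels we express it, up to a logarithmic term, in the three parameters of [3]: the direct gain $n$, the cross gain $m$, and the feedback rate $R_f\ge\lceil\log n\rceil$. With unrestricted cross links we cover every $R_f>0$. The gain can then remain a constant fraction of $n$ until $R_f$ is as small as $2^{-n(1-o(1))}$. When noisy channels are allowed, we find the supremum exactly.

Our channels use a random matrix in which no symbol is frequent on any large submatrix. This device comes from Noorzad, Effros, Langberg and Ho [6]. They showed that an outside helper who knows both messages can raise the sum-capacity of a multiple-access channel by far more than the rate at which it speaks. Here there is no such helper, and the information must come causally from the receivers.

Our converses build on the conditional independence observed in [1], on the bounds of [3], [5], and on Dueck's wringing lemma [7], which was applied to low-rate cooperation in [8]. To remove the dependence on alphabet sizes we add a resampling argument, in the spirit of dependent random choice [9].

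Section II gives the model and the results. The channels and their codes are in Section III, and the upper bounds are in Section IV. Section V compares the linear and nonlinear gains, and Section VI concludes.

## II. PROBLEM SETUP AND THE MAIN RESULTS

Logarithms are to base 2, $(x)^+=\max(x,0)$, and $\log^+x=(\log x)^+$.

Consider a memoryless channel $p(y_1,y_2|x_1,x_2)$ with finite alphabets, used $K$ times. The messages $W_1,W_2$ are independent and uniform, and receiver $i$ wants $W_i$. After time $t$, receiver $i$ sends transmitter $i$ a symbol $F_{it}\in\mathcal F_{it}$ that is a function of $Y_i^t$. The feedback constraint is $\prod_{t=1}^K|\mathcal F_{it}|\le2^{KR_f}$ for each $i$. The input $X_{it}$ is a function of $(W_i,F_i^{t-1})$.

Let $C(R_f)$ be the sum-rate capacity under vanishing average error probability. The *feedback gain* is
$$G=C(R_f)-C(0).$$
The single-user capacity of user 1 is $c_1=\max_{x_2,\,p(x_1)}I(X_1;Y_1|X_2=x_2)$, and $c_2$ is defined likewise. Clearly $C(0)\ge\max(c_1,c_2)$.

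A channel is *deterministic of type $(n,m)$* if
$$V_i=g_i(X_i),\qquad Y_1=f_1(X_1,V_2),\qquad Y_2=f_2(X_2,V_1),$$
where each $g_i$ takes at most $2^m$ values and each $f_i(\cdot,v)$ takes at most $2^n$ values. In particular $c_i\le n$. The channel is *injective* if each $f_i(x,\cdot)$ is also one-to-one. The injective channels are those of El Gamal and Costa. The linear channel of [3] with gains $n$ and $m$ is injective of type $(n,m)$.

*Theorem 2.1:* Let $n\ge2$ and $m\ge0$ be integers, let $R_f\ge0$, and put
$$\Gamma=\min\Big(\frac{4m}{3},\ m+\frac n2,\ n+2R_f,\ m+R_f\Big).\tag{1}$$

(a) Every injective channel of type $(n,m)$ has $G\le\Gamma$. The first three terms of (1) bound $G$ for every deterministic channel of this type.

(b) If $R_f\ge\lceil\log n\rceil$, some injective channel of type $(n,m)$ has $G\ge\Gamma-16\lceil\log n\rceil-24$.

Fix $\alpha=m/n$ and $\beta=R_f/n>0$, and write $\beta'=\min(\beta,\frac12)$. As $n\to\infty$, the largest normalized gain of an injective channel tends to
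$$\begin{cases}4\alpha/3&\text{for }\alpha\in[0,3\beta']\\ \alpha+\beta'&\text{for }\alpha\in[3\beta',1+2\beta-\beta']\\ 1+2\beta&\text{for }\alpha\ge1+2\beta-\beta'.\end{cases}\tag{2}$$
For the linear channel, [3, Theorem 2.1] gives
$$\frac Gn=\begin{cases}\min(2\beta,\alpha)&\text{for }\alpha\in[0,\frac12]\\ \min(2\beta,2-3\alpha)&\text{for }\alpha\in[\frac12,\frac23]\\ 0&\text{for }\alpha\in[\frac23,2]\\ \min(2\beta,\alpha-2)&\text{for }\alpha\ge2.\end{cases}\tag{3}$$

As $\beta\downarrow0$, (3) vanishes, while (2) tends to $\min(\alpha,1)$. The next theorem shows how small the feedback rate must be before this effect disappears.

*Theorem 2.2:* Let $n\ge2$ be an integer and $R_f>0$. Let $G^*$ be the supremum of $G$ over all $m$ and all injective channels of type $(n,m)$. With
$$\Gamma^*=2R_f+\big(n-\log^+(1/R_f)\big)^+,$$
we have
$$\Gamma^*-9\lceil\log n\rceil-13\le G^*\le\Gamma^*+6\log n+21.$$
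Moreover, if $\xi=n^62^nR_f\le1$, then $G^*\le22\,\xi^{1/7}$.

For noisy channels there is no such threshold.

*Theorem 2.3:* Every discrete memoryless interference channel satisfies
$$C(R_f)\le c_1+c_2+2R_f\le2C(0)+2R_f.\tag{4}$$
For all real $n>0$ and $R_f>0$, there is a sequence of channels with $c_1,c_2\le n$ along which $C(0)\to n$ and $C(R_f)\to2n+2R_f$. Hence the supremum of $G$ over channels with $c_1,c_2\le n$ is exactly $n+2R_f$.

Inequality (4) is a cut-set bound. The new assertion is that it is tight at every positive feedback rate.

## III. TRANSMISSION STRATEGIES

In each of our channels, the direct link passes through a *gate*. The gate opens when a transmitter supplies a short key that depends on both inputs. Feedback can deliver the key. Without feedback, the gate is rarely open unless one of the words that determine the key carries little information.

We use the standard bound obtained by giving each receiver the other user's message:
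$$C(0)\le\max_{p(x_1)p(x_2)}\big[I(X_1;Y_1|X_2)+I(X_2;Y_2|X_1)\big].\tag{5}$$
The keys come from the following variant of [6, Lemma 2].

*Lemma 3.1:* Let $\Lambda,b\ge1$ be integers, $r=2^b$ and $\mu=\Lambda r^2$. There is a map $\phi:\{0,1\}^\Lambda\times\{0,1\}^\Lambda\to\{0,1\}^b$ with the following property. For any independent words $P,P'$, there are sets $\mathcal H,\mathcal H'$ of size at most $\mu$ such that, for every $s$,
$$\Pr\big[P\notin\mathcal H,\ P'\notin\mathcal H',\ \phi(P,P')=s\big]\le2/r.$$

We call a word *heavy* when it falls in its set.

*Proof:* If $2^\Lambda\le\mu$, let both sets be the whole space. Otherwise choose $\phi$ uniformly at random. By Hoeffding's inequality, a given $s$ fills more than a fraction $2/r$ of a given $\mu\times\mu$ submatrix with probability at most $e^{-2\mu^2/r^2}=e^{-2\Lambda\mu}$. There are at most $r4^{\Lambda\mu}$ such events, and $r(4/e^2)^{\Lambda\mu}\le r(0.55)^{r^2}<1$. Fix $\phi$ for which none occurs.

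Let $\mathcal H$ contain the values of $P$ with probability above $1/\mu$. The law of $P$ restricted to the other values is dominated by a probability vector with entries at most $1/\mu$. Such a vector is a mixture of uniform distributions on sets of size $\mu$. Treat $P'$ in the same way and average over the resulting submatrices. ∎

• Case 1 (cross links of $m$ bits: Theorem 2.1(b))

Let $b=\lceil\log n\rceil$, and take integers $k,l\ge0$ with
$$2k+b\le n,\qquad l+b\le R_f,\qquad k+l+\max(k,l)\le m.\tag{6}$$
Let $\phi$ be given by Lemma 3.1 with $\Lambda=k$, or be constant if $k=0$. The inputs are
$$X_i=(P_i,P_i',s_i,V_i),\qquad V_i=(u_i,w_i,z_i).$$
The words $P_i,P_i',u_i$ have $k$ bits, $w_i$ has $l$ bits, $z_i$ has $\max(k,l)$ bits, and $s_i$ has $b$ bits. A bar denotes the first $k$ bits of a word. In a sum $\oplus$, the shorter word is padded at the end with zeros.

Receiver 1 observes $Y_1=(V_2,E_1,D_1)$, where
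$$E_1=\phi\big(P_1',\overline{u_2\oplus w_1}\big),\qquad D_1=\begin{cases}(P_1,\bar z_1)&\text{if }s_1=\phi(P_1,\bar z_2)\\ 0^{2k}&\text{otherwise.}\end{cases}$$
Gate 1 is open in the first alternative. The output $Y_2$ is defined by exchanging the indices. By (6) the channel has type $(n,m)$. It is injective because $Y_1$ contains $V_2$ and $Y_2$ contains $V_1$.

*With feedback.* In each slot, transmitter $i$ puts new data in $(P_i',u_i,w_i)$. Receiver 1 returns $(E_1,w_2)$, which has $b+l\le R_f$ bits. In the next slot transmitter 1 sets
$$P_1=P_1',\qquad z_1=u_1\oplus w_2,\qquad s_1=E_1,$$
where the right sides refer to the previous slot. User 2 acts symmetrically, so both gates open.

Receiver 1 already holds the previous $(u_2,w_2)$. It reads $P_1$ directly, recovers $w_1$ from $z_2$, and recovers $u_1$ from $\bar z_1$. As is usual in network coding, each $z_i$ serves both receivers. Each user delivers $2k+l$ bits in every slot after the first, so
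$$C(R_f)\ge4k+2l.\tag{7}$$

*Without feedback.* We claim that
$$C(0)\le2k+12b+20.\tag{8}$$
By (5), it suffices to bound $2b+H(D_1)+H(D_2)$ for independent inputs. This is trivial for $k=0$, so let $k\ge1$.

The inputs remain independent given $(s_1,s_2)$. Under each such conditional law, apply Lemma 3.1 to the pairs $(P_1,\bar z_2)$ and $(P_2,\bar z_1)$. Let $\Omega$ record $s_1$, $s_2$, which of these four words are heavy, and which gates are open. Then $H(\Omega)\le2b+6$.

Call a value $\omega$ *bad* if some gate is open while neither of its two words is heavy. Bad values have total probability at most $4/r$. We bound $H(D_1|\Omega=\omega)+H(D_2|\Omega=\omega)$ as follows.

1) If $\omega$ is bad, it is at most $4k$.
2) If at most one gate is open, it is at most $2k$.
3) Otherwise each pair contains a heavy word, and it is at most $2k+2\log\mu$.

Since $2k\le n\le r$, we have $\log\mu\le3b$ and $16k/r\le8$. Therefore
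$$H(D_1)+H(D_2)\le2(2b+6)+2k+6b+8,$$
which proves (8). Combining (7) and (8),
$$G\ge2(k+l)-12b-20.\tag{9}$$

*Choice of $k$ and $l$.* We first find real numbers $k^*\in[0,n/2]$ and $l^*\in[0,R_f]$ that satisfy the last condition in (6) and have $2(k^*+l^*)\ge\Gamma$. Let $x\le y$ be the two upper limits $n/2$ and $R_f$ in increasing order.

If $x\ge m/3$, take $k^*=l^*=m/3$. Otherwise give the variable with limit $x$ the value $x$, and give the other the value $\min(y,(m-x)/2)\ge x$. Then $2(k^*+l^*)=\min(n+2R_f,m+x)\ge\Gamma$.

Now let $k=(\lfloor k^*\rfloor-b)^+$ and $l=(\lfloor l^*\rfloor-b)^+$. These satisfy (6) because $b\le\min(n,R_f)$. Also $2(k+l)\ge\Gamma-4b-4$, so (9) gives Theorem 2.1(b). ∎

• Case 2 (small feedback rates: lower bound in Theorem 2.2)

Here one key serves many slots. Take positive integers $q,L,b$ with $r=2^b\ge q$, and let $\phi$ be given by Lemma 3.1 with $\Lambda=Lq$.

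The input $X_i$ contains a packet $P_i=(P_i[1],\dots,P_i[L])$ of $q$-bit words, a pointer $a_i\in\{1,\dots,L\}$, and a word $w_i$ of $\lceil2R_f\rceil$ bits. The input $X_1$ also contains a $b$-bit word $s$. The outputs are
$$Y_1=(X_2,E,D_1),\qquad Y_2=(X_1,E,D_2),\qquad E=\phi(P_1,P_2),$$
$$(D_1,D_2)=\begin{cases}(P_1[a_2],P_2[a_1])&\text{if }s=E\\(0^q,0^q)&\text{otherwise.}\end{cases}$$
With $V_i=X_i$, this channel is injective of type $(q+b,m)$ for some $m$.

*Lemma 3.2:* For independent inputs,
$$H(D_1|X_2)+H(D_2|X_1)\le q+\log L+5b+10.$$

*Proof:* Apply Lemma 3.1 to $(P_1,P_2)$ conditionally on $s$. Let $\Omega$ record $s$, which packets are heavy, and whether the gate is open. Then $H(\Omega)\le b+3$. Condition on a value of $\Omega$.

If the gate is closed, both entropies vanish. If it is open and $P_1$ is heavy, then $D_1$ takes at most $\mu$ values given $X_2$, because $X_2$ contains the pointer $a_2$. The sum is then at most $q+\log\mu$. The same holds if $P_2$ is heavy. The remaining case has probability at most $2/r$, and there the sum is at most $2q$.

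The total is at most $2(b+3)+q+\log\mu+4$, and $\log\mu\le\log L+3b$. ∎

By (5), it follows that $C(0)\le q+\log L+7b+10$.

With feedback, divide time into frames of $L+1$ slots and hold the packets fixed in each frame. After the first slot, receiver 1 returns $E$. In the other $L$ slots transmitter 1 sets $s=E$, and both pointers run from 1 to $L$. Both packets are delivered.

This leaves a rate of at least $R'=R_f-b/(L+1)$ on each feedback link. We use it for relaying, as in Case 4 of [3, Section III]. During the first half of the block, transmitter 1 writes $\lfloor KR'\rfloor$ further message bits in $w_1$. Receiver 2 returns them to transmitter 2, which forwards them in $w_2$ during the second half. User 2 does the same. Thus, if $R'\ge0$,
$$C(R_f)\ge2q+2R_f-\frac{2(q+b)}{L+1}.$$

Choose $b=\lceil\log n\rceil$, $q=n-b$ and $L=\lceil n\max(1,1/R_f)\rceil$. Then $R'\ge0$, the fraction above is at most 2, and $\log L\le\log^+(1/R_f)+b+1$. Hence
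$$G\ge2R_f+n-\log^+(1/R_f)-9b-13.$$
This is the claimed bound when $\log^+(1/R_f)\le n$. Otherwise $\Gamma^*<2$, and the claim follows from $G\ge0$. ∎

• Case 3 (noisy channels: the sequence in Theorem 2.3)

For a large integer $\kappa$, take the channel of Case 2 with
$$L=1,\qquad b=\lceil\log(n\kappa^4)\rceil,\qquad q=\lfloor(n-b/\kappa)\kappa^4\rfloor.$$
Add memoryless erasures, common to the two receivers. The word $E$ is shown with probability $1/\kappa$. Independently, $D_1$ and $D_2$ are shown to their respective receivers with probability $\kappa^{-4}$. The cross links are never erased.

Then $c_i\le b/\kappa+q/\kappa^4\le n$. By (5) and Lemma 3.2,
$$C(0)\le2b/\kappa+\kappa^{-4}(q+5b+10)=n+o(1)\qquad(\kappa\to\infty).$$

With feedback, hold the packets fixed over frames of $\kappa^2+\kappa^3$ slots. If $E$ is shown in the first $\kappa^2$ slots, receiver 1 returns it, and transmitter 1 opens the gate for the last $\kappa^3$ slots. The frame succeeds if the data are then shown at least once. Both receivers know whether it succeeded, and the success probability is
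$$\big(1-(1-\kappa^{-1})^{\kappa^2}\big)\big(1-(1-\kappa^{-4})^{\kappa^3}\big)=\frac{1-o(1)}{\kappa}.$$

Across frames, each user has a memoryless erasure channel with $q$-bit symbols. This gives it a rate of $(1-o(1))q/\kappa^4=n-o(1)$ per slot. The keys use a feedback rate $o(1)$, so relaying adds $R_f-o(1)$ per user. Hence $C(R_f)\ge2n+2R_f-o(1)$. Together with (4), proved below, this gives both limits in Theorem 2.3. ∎

## IV. CONVERSE

Fix a channel and a sequence of reliable codes with sum rate $R=R_1+R_2$. In this section $o(\cdot)$ refers to $K\to\infty$. Let $T$ be uniform on $\{1,\dots,K\}$ and independent of everything else. Inputs and outputs without a time index are taken at time $T$, and $V=(V_1,V_2)$.

We begin with (4). The input $X_{2t}$ is a function of $(W_2,F_2^{t-1})$, so Fano's inequality gives
$$\begin{aligned}KR_1-o(K)&\le I(W_1;Y_1^K,F_2^K|W_2)\\&\le\sum_tI(W_1;Y_{1t}|W_2,Y_1^{t-1},F_2^{t-1})+H(F_2^K)\\&\le\sum_tI(X_{1t};Y_{1t}|X_{2t})+KR_f\le K(c_1+R_f).\end{aligned}$$
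Adding the bound for user 2 proves (4). If $c_1,c_2\le n$, then $c_1+c_2\le C(0)+n$, and so
$$G\le n+2R_f.\tag{10}$$
This completes Theorem 2.3.

For a random variable $Q$, define
$$\begin{aligned}S_1(Q)&=H(Y_1|V_2,Q)+H(Y_2|V_1,Q),&S_3(Q)&=H(Y_1|Q)+H(Y_2|V,Q),\\S_2(Q)&=H(Y_1|V_1,Q)+H(Y_2|V_2,Q),&S_4(Q)&=H(Y_1|V,Q)+H(Y_2|Q).\end{aligned}$$

*Lemma 4.1 (El Gamal and Costa):* For an injective channel and any inputs that are independent given $Q$, we have $C(0)\ge\min_jS_j(Q)$.

*Proof:* By [2] (see also [10, Chapter 6]), a nonnegative rate pair is achievable without feedback if
$$R_1\le H(Y_1|V_2,Q),\qquad R_1+R_2\le\min(S_2,S_3,S_4),$$
$$2R_1+R_2\le\Sigma_1:=H(Y_1|Q)+H(Y_1|V,Q)+H(Y_2|V_2,Q),$$
and the same conditions hold with the users exchanged.

Let $S=\min_jS_j$ and $\rho_1=\min(H(Y_1|V_2,Q),\Sigma_1-S)$, and define $\Sigma_2,\rho_2$ symmetrically. Both $\rho_i$ are nonnegative, since $\Sigma_1\ge S_3$ and $\Sigma_2\ge S_4$.

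Conditional independence gives $I(V_1;Y_1|V_2,Q)\ge I(V_1;Y_1|Q)$. Hence $H(Y_1|V_2,Q)+\Sigma_2\ge S_3+S_4\ge2S$, and likewise with the users exchanged. Also $S_1\ge S$ and $\Sigma_1+\Sigma_2=S_2+S_3+S_4\ge3S$. Therefore $\rho_1+\rho_2\ge S$, and any split of $S$ into rates $0\le R_i\le\rho_i$ is achievable. ∎

Let $A=(W_1,F_1^K)$ and $B=(W_2,F_2^K)$. These determine $X_1^K$ and $X_2^K$, respectively. As in [3, Lemma 4.2], and by Fano's inequality,
$$I(A;B)\le H(F_1^K)+H(F_2^K)\le2KR_f,\qquad H(A|Y_1^K)+H(B|Y_2^K)=o(K).\tag{11}$$
The next lemma is a conditional form of the sum-rate bounds in [5, Theorem 2].

*Lemma 4.2:* For an injective channel, any function $Z$ of $(A,B)$, and $j=1,\dots,4$,
$$H(A,B|Z)-I(A;B|Z)\le KS_j(T,Z)+o(K).$$

*Proof:* All entropies below are conditioned on $Z$, and $o(K)$ terms are omitted. By injectivity, $(A,Y_1^K)$ determines $V_2^K$. So (11) gives
$$\begin{aligned}H(Y_1^K|V_2^K)&\ge H(A|B),&H(Y_1^K)&\ge H(V^K)+H(A|V^K),\\H(Y_1^K|V^K)&\ge H(A|V^K),&H(Y_1^K|V_1^K)&\ge H(V_2^K|V_1^K)+H(A|V^K).\end{aligned}$$
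The same bounds hold for user 2. Add the two that correspond to $S_j$.

For $j=1$, the sum is $H(A,B)-I(A;B)$. For $j=3,4$, it is at least $H(A,B)$. For $j=2$, it is at least $H(A,B)-I(V_1^K;V_2^K)\ge H(A,B)-I(A;B)$. Finally, bound each output entropy by the sum of its single-letter terms. ∎

• Case 1 (cross links of $m$ bits: Theorem 2.1(a))

Let the channel be deterministic of type $(n,m)$. Put $U_t=(V_1^{t-1},V_2^{t-1})$ and $U=(T,U_T)$.

By induction, $X_{1t}$ is a function of $(W_1,V_2^{t-1})$, and $X_{2t}$ is a function of $(W_2,V_1^{t-1})$. Each event $\{U_t=u\}$ is therefore a product set in $(W_1,W_2)$. So the messages are independent given $U_t$, and the inputs are independent given $U$, as in [1].

Define
$$\Delta_i=m-H(V_i|U),\quad\pi_i=I(U;Y_i|V),\quad\Delta=\Delta_1+\Delta_2,\quad\pi=\pi_1+\pi_2.$$
Conditional independence gives $I(U;V)\le\Delta$, $I(U;V_1|V_2)\le\Delta_1$ and $I(U;V_2|V_1)\le\Delta_2$. By the chain rule,
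$$I(U;Y_i)\le\Delta+\pi_i,\qquad I(U;Y_i|V_2)\le\Delta_1+\pi_i,\qquad I(U;Y_i|V_1)\le\Delta_2+\pi_i.\tag{12}$$
We derive one bound on $R$ that decreases with $\Delta$, and three that increase with it.

Freezing $V_1$ and $V_2$ leaves two separate noiseless channels. Hence $C(0)\ge H(Y_1|V)+H(Y_2|V)$. On the other hand, $KR-o(K)\le H(V^K)+\sum_iH(Y_i^K|V^K)$. Thus
$$R-o(1)\le H(V|U)+\sum_iH(Y_i|V,U)\le C(0)+2m-\Delta-\pi.\tag{13}$$

Next, $Y_1^{t-1}$ is a function of $(W_1,U_t)$, and $V_{2t}$ is independent of $W_1$ given $U_t$. So
$$H(Y_{1t}|W_1,Y_1^{t-1})\ge H(Y_{1t}|W_1,U_t)=H(Y_{1t}|X_{1t},U_t).$$
Expanding $I(W_1;Y_1^K)$, and doing the same for user 2, we obtain
$$R_i-o(1)\le I(X_i,U;Y_i).\tag{14}$$
Treating interference as noise achieves $\sum_iI(X_i;Y_i|U)$ without feedback. Hence (12) and (14) give
$$R-o(1)\le C(0)+2\Delta+\pi.\tag{15}$$
Also $I(X_1,U;Y_1)\le I(X_1,U;V_2)+H(Y_1|V_2)\le\Delta_2+c_1$, and symmetrically for user 2. Hence
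$$R-o(1)\le C(0)+n+\Delta.\tag{16}$$

Suppose now that the channel is injective. Lemma 4.2 with constant $Z$ gives $R-o(1)\le S_j(T)+2R_f$ for every $j$. Removing the conditioning on $T$ and using (12), we get $S_j(T)\le S_j(U)+\Delta+\pi$. Lemma 4.1 then yields
$$R-o(1)\le C(0)+2R_f+\Delta+\pi.\tag{17}$$

Adding twice (13) to (15) gives $G\le4m/3$. Adding (13) to (16) gives $G\le m+n/2$. Adding (13) to (17) gives $G\le m+R_f$, and only this bound used injectivity. With (10), Theorem 2.1(a) follows. ∎

• Case 2 (small feedback rates: upper bounds in Theorem 2.2)

We will show that, for every injective channel of type $(n,m)$, every integer $M\ge1$ and every $\epsilon\in(0,1]$,
$$G\le\gamma+8\epsilon+6MR_f\,n^6\epsilon^{-5},\qquad\gamma=\log(1+2^n/M).\tag{18}$$
Two more lemmas are needed. The first is Dueck's wringing argument [7].

*Lemma 4.3:* Let $I(A';B')\le\sigma$ and $\eta>0$. Take a finite list of functions $a$ of $A'$ and $a'$ of $B'$, each with at most $2^\theta$ values. There is a tuple $Z$ of listed functions such that $H(Z)\le\sigma\theta/\eta$, $I(A';B'|Z)\le\sigma$, and
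$$I(a;B'|Z)\le\eta,\qquad I(a';A'|Z)\le\eta$$
for all listed functions.

*Proof:* Start with $Z$ empty. While some listed function violates its condition, append it to $Z$. By the chain rule, each step lowers $I(A';B'|Z)$ by more than $\eta$. There are therefore at most $\sigma/\eta$ steps. ∎

The second lemma bounds the entropy lost when user 2 is restricted to $M$ sampled inputs.

*Lemma 4.4:* Suppose the law of $(N,V',B_1,\dots,B_M)$ is invariant under permutations of the $B_i$. Let $x(\cdot)$ map into the input alphabet $\mathcal X_2$, and put $O_i=f_2(x(B_i),V')$. Write $\mathbf B=(B_1,\dots,B_M)$ and $\mathbf B_-=(B_2,\dots,B_M)$. If $J$ is an independent uniform index, then
$$H(O_1|N,\mathbf B_-)\le H(O_J|N,\mathbf B)+I(V';\mathbf B|N)+\gamma.$$

*Proof:* We use a form of Laplace's add-one rule. Define
$$\nu(y)=\frac1M\sum_vp(v|N)\sum_{i=1}^M\mathbf 1\{f_2(x(B_i),v)=y\},$$
$$\nu_-(y)=\frac1{M+2^n}\sum_vp(v|N)\Big[\mathbf 1\{y\in f_2(\mathcal X_2,v)\}+\sum_{i=2}^M\mathbf 1\{f_2(x(B_i),v)=y\}\Big],$$
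where $p(v|N)$ is the conditional law of $V'$. The function $\nu_-$ depends only on $(N,\mathbf B_-)$, has total mass at most 1, and satisfies $\nu_-\ge2^{-\gamma}\nu$. Since $\nu$ is symmetric in the $B_i$,
$$H(O_1|N,\mathbf B_-)\le\mathbb E[-\log\nu_-(O_1)]\le\gamma+\mathbb E[-\log\nu(O_J)].$$

The last expectation is $H(O_J|N,\mathbf B)$ plus the mean divergence of the conditional law of $O_J$ from $\nu$. These two laws are the images of $p(v|N,\mathbf B)$ and $p(v|N)$ under the same random map $v\mapsto f_2(x(B_J),v)$. By data processing, the mean divergence is at most $I(V';\mathbf B|N)$. ∎

To prove (18), set
$$\theta=n^2/\epsilon,\qquad\eta=(\epsilon/\theta)^2,\qquad\text{so that}\quad\theta/\eta=n^6\epsilon^{-5}.$$
Call $V_i$ *wide* if $g_i$ takes more than $2^\theta$ values, and *narrow* otherwise.

*Both cross links are narrow.* Apply Lemma 4.3 to $(A,B)$, listing all $V_{1t}$ and $V_{2t}$. Put $Q=(T,Z)$. By (11) and Lemma 4.2,
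$$S_j(Q)\ge R-2R_f(1+\theta/\eta)-o(1).\tag{19}$$
Moreover, $I(X_1;V_2|Q)\le\eta$ and $I(X_2;V_1|Q)\le\eta$.

Replace the law of the inputs given $Q$ by the product of its marginals. By Pinsker's inequality, the law of $(Q,X_1,V_2)$ moves by some total variation distance $\tau\le\sqrt\eta=\epsilon/\theta$. This law determines every entropy of $Y_1$ that occurs in the $S_j$.

Write the old and new laws as $(1-\tau)p_0+\tau p_1$ and $(1-\tau)p_0+\tau p_2$. Revealing the mixture component lowers a conditional entropy by between 0 and $h(\tau)$, where $h(\tau)\le2\sqrt\tau$ is the binary entropy. Since $Y_1$ takes at most $2^{n+\theta}$ values, each of its entropies changes by at most
$$\tau(n+\theta)+2\sqrt\tau\le4\epsilon.$$
The same holds for $Y_2$. Lemma 4.1 and (19) now give $G\le8\epsilon+4R_f\theta/\eta$, which implies (18).

*One cross link, say $V_2$, is wide.* Let $B_1=B$, and draw $B_2,\dots,B_M$ so that all $M$ copies are conditionally i.i.d. given $A$. Then
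$$I(A;\mathbf B)\le MI(A;B)\le2MKR_f.$$
If $V_1$ is narrow, apply Lemma 4.3 to $(A,\mathbf B)$, listing only the $V_{1t}$. This gives $I(V_{1t};\mathbf B|Z)\le\eta$ for all $t$. If $V_1$ is wide, let $Z$ be constant. In both cases $Z$ is a function of $A$, and $H(Z)\le2MKR_f\theta/\eta$. Therefore
$$H(A|Z,\mathbf B)+H(B|A)\ge K\big(R-6MR_f\theta/\eta\big).\tag{20}$$

Put $Q=(T,Z,\mathbf B)$. Keep the input $X_1$, and let $\tilde X_2$ be the input that $B_J$ prescribes at time $T$, where $J$ is an independent uniform index. Given $Q$, the input $\tilde X_2$ depends only on $J$. So the two inputs are exactly independent given $Q$. A tilde marks quantities computed from these inputs.

For receiver 1, condition further on $J$, and use the symmetry of the copies and (11):
$$KH(\tilde Y_1|\tilde V_2,Q)\ge H(Y_1^K|Z,\mathbf B)\ge H(A|Z,\mathbf B)-o(K),\tag{21}$$
$$KH(\tilde Y_1|V_1,\tilde V_2,Q)\ge H(Y_1^K|V_1^K,Z,\mathbf B)\ge H(A|V_1^K,Z,\mathbf B)-o(K).\tag{22}$$

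For receiver 2, apply Lemma 4.4 at each time $t$, with $V'=V_{1t}$ and $N=(Z,V_{1t})$:
$$K\big[H(\tilde Y_2|V_1,Q)+\gamma\big]\ge H(Y_2^K|A,\mathbf B_-)\ge H(B|A)-o(K).\tag{23}$$
If $V_1$ is narrow, apply it also with $N=Z$. Since $(B,Y_2^K)$ determines $V_1^K$,
$$\begin{aligned}K\big[H(\tilde Y_2|Q)+\gamma+\eta\big]&\ge H(Y_2^K|Z,\mathbf B_-)\\&\ge H(B,V_1^K|Z,\mathbf B_-)-o(K)\\&\ge H(B|A)+H(V_1^K|Z,\mathbf B)-o(K).\end{aligned}\tag{24}$$

Let $S=\min(\tilde S_1(Q),\tilde S_4(Q))$ if $V_1$ is narrow, and $S=\tilde S_1(Q)$ otherwise. Add (21) to (23), and in the narrow case add (22) to (24). By (20),
$$R-6MR_f\theta/\eta-\gamma-\eta-o(1)\le S\le2n.\tag{25}$$

The remaining $S_j$ are handled by time sharing. For a fraction $\lambda=2n/\theta\le1$ of the time, use independent inputs that make each $V_i$ uniform on its range. In these slots, injectivity gives
$$H(Y_1)\ge H(Y_1|V_1)\ge H(Y_1|X_1)=H(V_2)>\theta.$$
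The time-shared distribution thus has $S_2,S_3\ge\lambda\theta=2n$. If $V_1$ is wide, it has $S_4\ge2n$ for the same reason. Every other $S_j$ is at least $(1-\lambda)S$. By Lemma 4.1,
$$C(0)\ge(1-\lambda)S\ge S-4\epsilon.$$
With (25) and $\eta\le\epsilon$, this proves (18).

*Choice of parameters.* If $R_f\ge n^{-6}$, then (10) already gives $G\le\Gamma^*+6\log n$. Otherwise take $\epsilon=1$ and $M=\lceil1/(n^6R_f)\rceil$ in (18). This gives
$$G\le\log(1+n^62^nR_f)+20\le\Gamma^*+6\log n+21.$$
If $\xi\le1$, take $\epsilon=\xi^{1/7}$ and $M=\lceil2^n/\epsilon\rceil$. Then $G\le\log(1+\epsilon)+8\epsilon+12\epsilon\le22\epsilon$. This completes Theorem 2.2. ∎

## V. NUMERICAL COMPARISON

The table compares (3) with the limit (2) at $\beta=1/8$, the feedback rate plotted in [3]. The total normalized feedback rate is $1/4$.

| $\alpha$ | $1/4$ | $1/2$ | $2/3$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
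| Gain of the linear channel | $1/4$ | $1/4$ | $0$ | $0$ | $0$ | $1/4$ |
| Largest gain of an injective channel | $1/3$ | $5/8$ | $19/24$ | $9/8$ | $5/4$ | $5/4$ |

The difference is also large at finite sizes. For $n=m=1024$ and $R_f=10$, the linear channel gains nothing. Theorem 2.1(b) gives an injective channel of the same type on which these 20 bits of feedback are worth at least 850 bits.

## VI. CONCLUSION

Without linearity, the feedback gain can far exceed the feedback rate. For El Gamal–Costa channels we found its largest value to within $O(\log n)$ bits in two settings: any cross gain with $R_f\ge\lceil\log n\rceil$, and any $R_f>0$ with unrestricted cross gain. For general memoryless channels with single-user capacities at most $n$, we found the supremum exactly.

Our results do not determine the largest gain when $m$ is fixed and $R_f<\lceil\log n\rceil$. They also leave open whether the bound $m+R_f$, or the upper bounds of Theorem 2.2, extend to deterministic channels that are not injective.

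## REFERENCES

[1] C. Suh and D. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Transactions on Information Theory*, 2011. arXiv:1005.3338.

[2] A. El Gamal and M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Transactions on Information Theory*, 1982.

[3] A. Vahid and A. S. Avestimehr, "The two-user deterministic interference channel with rate-limited feedback," 2010. arXiv:1004.5132.

[4] A. S. Avestimehr, S. Diggavi, and D. Tse, "Wireless network information flow: A deterministic approach," *IEEE Transactions on Information Theory*, 2011.

[5] A. Vahid, C. Suh, and A. S. Avestimehr, "Interference channels with rate-limited feedback," *IEEE Transactions on Information Theory*, 2012. arXiv:1103.5426.

[6] P. Noorzad, M. Effros, M. Langberg, and T. Ho, "On the power of cooperation: Can a little help a lot? (Extended version)," 2014. arXiv:1401.6498.

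[7] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *Journal of Combinatorics, Information and System Sciences*, 1981.

[8] P. Noorzad, M. Langberg, and M. Effros, "Negligible cooperation: Contrasting the maximal- and average-error cases," 2019. arXiv:1911.10449.

[9] J. Fox and B. Sudakov, "Dependent random choice," *Random Structures and Algorithms*, 2011.

[10] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
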